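# Deinterleaving Finite-Memory Sources in Polynomial Time under an Arbitrary Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deinterleaving problem, in which independent Markov sources of order at most $r$ take turns writing to one stream. The sources use unknown disjoint alphabets, which the learner has to recover from the stream alone. For general finite-memory sources, the known consistent scheme searches over all partitions of the alphabet, assumes that the turns also follow a finite-memory process, and has only an asymptotic guarantee. We develop the Deinterleaving under Arbitrary Schedules (DAS) algorithm. For every fixed $r$, its running time and sample size are polynomial, and the turns may follow any sequence that is independent of the sources. DAS recovers the alphabets exactly when the sources have memory and interrupt one another often enough. Without these conditions, it returns a nested family containing the alphabet of every source with memory, and a partition that fits the stream almost as well as the true one.

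## I. Introduction

Many data streams are produced by several sources at once. At each time a switch selects a source, which writes its next letter while the others wait. The selections are not recorded. If the alphabets of the sources are disjoint, then finding them separates the stream, and each source can be learned by counting. The difficulty is that there are exponentially many partitions, and that consecutive letters of one source can be arbitrarily far apart.

### A. Applications

The model has been used for event logs, computer forensics and genomics [1], [2], and related models are used to separate radar pulse trains [4]. In such applications the turns may be set by a polling rule or by a changing workload. It is therefore useful to have a guarantee that does not depend on a model of the switch.

### B. Performance Measure

Our first goal is exact recovery of the partition. This is not always possible. Memoryless sources can be split, and tightly coupled sources can form a single source of higher order [2]. We therefore also measure a partition by its empirical log-loss, and we ask for a short list containing the alphabet of every source with memory.

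### C. Main Results

1) *A model with no assumption on the switch:* The schedule is an arbitrary individual sequence. The sources may have zero transition probabilities, and their parameters need not be generic. Their number is unknown.

2) *Algorithm development:* DAS first deletes foreign letters until a source appears in contiguous runs. This takes a search tree of only polynomial size. It then grows a small seed into the whole alphabet of that source, and screens the resulting candidates against one another.

3) *Performance analysis:* Theorem 1 gives polynomial time and sample bounds for every fixed order. For finite-memory switches it yields strong consistency (Corollary 1). Its proof also shows that a source with memory can never partially overlap a source in another representation of the same process (Corollary 2).

### D. Related Work

Batu, Guha and Kannan [1] gave an efficient method for disjoint alphabets when the sources and the switch have order at most one. Their method requires that the switch can select every source twice in a row.

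The closest work is that of Seroussi, Szpankowski and Weinberger [2], [3]. They treat sources and switches of any finite order and prove that penalized maximum likelihood is strongly consistent. Their estimator requires exhaustive search over partitions, and their fast variant is a heuristic without a guarantee. Their uniqueness theorems exclude *mutual domination*, in which each of two sources takes a bounded number of turns between turns of the other. To our knowledge, no polynomial-time method was known for their model, even under the hypotheses of their uniqueness theorem.

Other work considers renewal sources [4] and hidden Markov sources [5], [6]. In mixtures of Markov chains [7], [8], each trajectory comes from one chain, so no interleaving occurs.

We take the likelihood cost from [2]. Our growth test is in the spirit of the short-word tests of [1]. Growing a seed and excluding partial overlaps have analogues in the modular decomposition of graphs [9]. For concentration we use an inequality of Paulin [10].

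## II. System Model and Problem Formulation

An alphabet $\mathcal A$ of size $n\ge2$ has an unknown partition $\Pi$. Each block $A\in\Pi$ carries a stationary process with law $P_A$, and we call both the block and the process a *source*. The sources are independent Markov processes of order at most $r$, where $r\geq 1$ is known.

For each source, consider the chain of $r$ consecutive letters, restricted to words of positive probability. We assume that it is irreducible and aperiodic, and that from every state it is within total variation $1/4$ of stationarity after $\tau$ steps.

A *schedule* is any fixed sequence in $\Pi^T$. At time $t$ the scheduled source writes its next unused letter $z_t$, and the learner observes $z=z_1\cdots z_T$. Random schedules independent of the sources are covered by conditioning. Let $T_A$ be the number of turns of $A$, and let $\gamma>0$ satisfy
$$T_AP_A(a)\ge\gamma T\qquad\text{for all }A\in\Pi,\ a\in A. \tag{1}$$

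A source *has memory* if its least order $\rho$ is positive. In that case there are a word $m\in A^{\rho-1}$ and letters $a,a',b,b'\in A$ such that
$$\bigl|P_A(amb)P_A(a'mb')-P_A(amb')P_A(a'mb)\bigr|\ge\eta \tag{2}$$
for some $\eta>0$. Indeed, if all these minors vanished, the order would be at most $\rho-1$. We take one $\eta$ that works for all sources with memory. The learner is given a number
$$0<\xi\le\min\{1/n,\ 1/\tau,\ \gamma,\ \eta\}.$$

Two sources are *separated* if they can be named $A$ and $A'$ so that the following holds for at least $\xi T$ turns of $A$: since the previous turn of $A$, the source $A'$ has had at least $r$ turns. Two sets *cross* if they intersect and neither contains the other.

**Table I: Notation**

| Notation | Description |
|---|---|
| $w[B]$ | the word $w$ with all letters outside $B$ deleted |
| $w/B$ | the pattern obtained by replacing each letter of $B$ in $w$ by a slot $\square$ |
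| $F_U(w)$ | the number of occurrences of $w$ in $z[U]$, divided by $T$ |
| $F_U(w/B)$ | the sum of $F_U(w')$ over all $w'$ with $w'/B=w/B$ |
| $Q_B(w)$ | the number of occurrences of $w$ in $z[B]$, divided by the length of $z[B]$ |
| $z/\Pi'$ | the stream with each letter replaced by its block in $\Pi'$ |

Subwords and occurrences are always contiguous. Streams are read cyclically, so that $F_U(w)=\sum_yF_U(wy)=\sum_yF_U(yw)$.

For a stream $v$ with word counts $N_v$, let
$$\hat H(v)=-\sum_{|u|=r}\sum_bN_v(ub)\log\frac{N_v(ub)}{N_v(u)}.$$
The *cost* of a partition $\Pi'$ is
$$J(\Pi')=\frac1T\Bigl(\hat H(z/\Pi')+\sum_{B\in\Pi'}\hat H(z[B])\Bigr). \tag{3}$$
Up to the cyclic convention, this is the likelihood term of [2] with all orders equal to $r$.

## III. The Deinterleaving under Arbitrary Schedules (DAS) Algorithm

DAS uses a word length $L$ and a tolerance $\epsilon=\xi^{K_0}$. The constants $L$ and $K_0$ depend only on $r$ and are fixed in the analysis.

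> **Algorithm 1: DAS**
> 1. Run the deletion phase and record its sets $U$.
> 2. For each recorded $U$, each $\rho\in\{1,\dots,r\}$ and each nonempty seed $B\subseteq U$ with $|B|\le r+3$, run the growth phase. Let $\mathcal C$ be the family of resulting sets.
> 3. Keep the members of $\mathcal C$ that pass against every member of $\mathcal C$. Then discard all kept sets that cross another kept set. Let $\mathcal N$ be the remaining family.
> 4. Run the merging phase on $\mathcal N$ to obtain $\hat\Pi$. Output $\mathcal N$ and $\hat\Pi$.

### A. Design Principles of DAS

The letters of a source $A$ are independent of the pattern $z/A$. Thus a foreign letter leaves the memory of $A$ intact, whereas a letter of $A$ pushes the oldest remembered letter out. The growth phase detects this difference. It needs contiguous runs of $A$, which the schedule may never provide. The deletion phase creates them.

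### B. Description of the Deletion Phase

Start with $U=\mathcal A$ and the empty word $u$. Choose $y\in U$ that maximizes $F_U(uy)$, and explore two branches: append $y$ to $u$, or delete $y$ from $U$. Repeat on each branch. When $|u|=r+1$, record $U$ and end the branch. Abandon a branch if $U$ becomes empty.

A branch contains at most $r+1$ appends and $n$ deletions, so the tree has $n^{O(r)}$ nodes.

### C. Description of the Growth Phase

Fix $U$, $\rho$ and the current set $B$. For $u\in B^\rho$ and $f\in B$, let $M(u,f)$ be $1/T$ times the number of occurrences of $u$ in $z[U]$ after which the next letter from $B$ is $f$. For $y\in U\setminus B$, define $M_y(u,f)$ in the same way, counting only occurrences of $u$ that are immediately followed by $y$. Let $\bar M$ and $\bar M_y$ be the sums of the entries of these arrays. If some $y$ satisfies
$$\max_{u,f}\bigl|\bar M\,M_y(u,f)-\bar M_y\,M(u,f)\bigr|>\epsilon, \tag{4}$$
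add one such $y$ to $B$ and repeat. Otherwise return $B$.

### D. Screening Conditions

A set $B$ *passes against* a set $S$ if $z[B]$ is nonempty and two conditions hold. First, every word $w$ over $S\cup B$ of length at most $L$ satisfies
$$\bigl|F_{S\cup B}(w)-F_{S\cup B}(w/B)\,Q_B(w[B])\bigr|\le\epsilon. \tag{5}$$

The second condition applies only when $S\subseteq B$. Let $u\in B^r$, and let $x,y$ be words over $S$ of length at most $L$, with $y$ nonempty. Let $G_u(x,y)$ be $1/T$ times the number of occurrences of $uy$ in $z[B]$ for which the last $|x|$ letters from $S$ before the occurrence spell $x$. We require that
$$\text{every }2\times2\text{ minor of every matrix }G_u\text{ has absolute value at most }\epsilon. \tag{6}$$

### E. Description of the Merging Phase

Start with the partition into singletons, and visit the sets $B\in\mathcal N$ in order of increasing size. No two of them cross, so $B$ is a union of current blocks. Merge these blocks if doing so increases $J$ by at most $\xi/(2n)$.

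## IV. Performance Analysis

**Theorem 1.** *For every $r\ge1$ there are constants $L$, $K_0$ and $K$, depending only on $r$, with the following property. Assume the model of Section II, let $0<\delta<1$, and let*
$$T\ge\xi^{-K}\log(2/\delta).$$
*Then DAS uses at most $Tn^K$ operations, and for every schedule the following statements hold with probability at least $1-\delta$.*

*(a) The family $\mathcal N$ contains every source with memory. It has at most $2n-1$ members, and no two of them cross.*

*(b) $J(\hat\Pi)\le J(\Pi)+\xi$.*

*(c) If all sources have memory and every two are separated, then $\hat\Pi=\Pi$.*

The schedule enters parts (a) and (b) only through the frequencies in (1). The exponent does not depend on the number of sources.

In the model of [2], the schedule is a stationary ergodic Markov process that visits all sources and is independent of them. Call a partition $\Pi'$ *compatible* if the law of the next letter given the past factors in the following way. A block of $\Pi'$ is drawn given the last $r$ blocks, and a letter is then drawn given the last $r$ letters from that block.

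**Corollary 1.** *Suppose that the schedule is such a process, of order at most $r$, and run DAS with $\xi=T^{-1/(K+1)}$. Almost surely, $\hat\Pi$ is compatible for all large $T$. If all sources have memory and no two are in mutual domination, then almost surely $\hat\Pi=\Pi$ for all large $T$.*

The next statement needs no condition on domination.

**Corollary 2.** *Suppose that a process has two representations by sources as in Section II and stationary ergodic finite-memory switches. Then no source with memory in one representation crosses a source in the other.*

The proofs use the following convention.

**Definition 1.** A quantity is *large* if it is at least $\xi^{\kappa}$, and *negligible* if its absolute value is at most $\xi^{-\kappa}\epsilon$. Here $\kappa$ may change between uses, but it is bounded in terms of $r$ and does not depend on $K_0$. We write $a\approx b$ if $a-b$ is negligible.

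The constant $K_0$ is chosen last. Since $\xi\le1/2$, it can be chosen so that every negligible quantity below is less than half of every large one, and so that $\xi^{-\kappa}\epsilon^2\le\epsilon$.

*Proof of Theorem 1.* We show that the true sources appear among the candidates and survive the screening. We then show that the screening removes the harmful candidates, and we control the cost of merging.

**Lemma 1.** *There is an event $\mathcal G$, of probability at least $1-\delta$, on which every source passes against every nonempty set.*

The event is specified in Appendix A. The remaining lemmas hold on $\mathcal G$.

**Lemma 2.** *Every source with memory belongs to $\mathcal C$.*

**Lemma 3.** *Let $A$ be a source with memory. A set that passes against $A$ and against itself does not cross $A$.*

**Lemma 4.** *A set that contains two separated sources with memory fails against one of them.*

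**Lemma 5.** *For every source $A$ and every partition $\mathcal P$ of $A$, there is a number $g_A(\mathcal P)\ge0$ with the following property. If a partition $\Pi'$ contains the blocks of $\mathcal P$, and $\Pi''$ is obtained by merging them, then*
$$J(\Pi')-J(\Pi'')\approx g_A(\mathcal P).$$
*If $A$ is memoryless, then $g_A(\mathcal P)=0$.*

The lemmas are proved in Appendices A–D. Appendix E combines them and proves the corollaries. ∎

## V. Examples

*1) A memoryless switch.* Suppose that each source is selected with probability at least $\alpha$. Each pattern of turns $A(A')^rA$ has probability at least $\alpha^{r+2}$. For $\xi\le\alpha^{r+2}/2$, all pairs are therefore separated with high probability. Sources with memory are then recovered exactly with polynomial time and sample size.

*2) Round-robin polling.* Let two or more first-order sources with memory be polled cyclically. No source is selected twice in a row, and every pair is in mutual domination. Neither the method of [1] nor the uniqueness theorems of [2] apply. With $r=1$ all pairs are separated, and Theorem 1(c) gives exact recovery.

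*3) Arbitrary background.* Sources with one letter, under an arbitrary schedule, can write any sequence. Theorem 1(a) thus lists the Markov sources hidden in any independent background whose letters satisfy (1).

*4) A real ambiguity.* Take two first-order sources with memory and positive transition matrices. Let them alternate in runs whose lengths are independent and uniform on $\{1,2\}$. Any three consecutive letters include one from each source, so the stream is itself a source of order at most three. For $r\ge3$ no learner can choose between the two explanations. Hence the separation condition in Theorem 1(c) cannot be dropped.

## VI. Conclusion

Sources of bounded order over disjoint alphabets can be deinterleaved in polynomial time, with no model of the switch. Two limitations remain. Our exponent $K$ grows rapidly with $r$, and we have not optimized it. DAS also needs a bound on the order, which the exhaustive scheme of [2] does not. It would be interesting to know whether an exponent linear in $r$ is possible.

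## Appendix A: Proof of Lemma 1

Fix a source $A$. Let $X$ be its two-sided stationary process, and write $P=P_A$ and $\alpha=T_A/T\ge\xi$. The symbol $\square$ denotes a slot of $A$. The constant $L\ge r+1$ is specified in Appendix C.

We first record a consequence of mixing. Put $t_0=\tau\lceil\log_2(2/\xi)\rceil\le2\xi^{-2}$. After $t_0$ steps the distance to stationarity is at most $\xi/2$, and $P(a)\ge\xi$ by (1). Hence, for every event $V$ determined by $(X_i)_{i\le0}$,
$$\Pr(V,\ X_t=a)\ge\tfrac{\xi}{2}\Pr(V)\qquad(a\in A,\ t\ge t_0). \tag{7}$$

For $B\subseteq A$, $u\in B^\rho$ and $f\in B$, let
$$p(u,f)=\Pr(X_1\cdots X_\rho=u,\ \text{the first later letter from }B\text{ is }f).$$
For $y\in A\setminus B$, let $p_y(u,f)$ be the probability of the same event together with $X_{\rho+1}=y$.

The event $\mathcal G$ states that, for every source $A$, each of the following statistics is within $\epsilon^2$ of the indicated value.

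- **(G1)** For $U\supseteq A$ and $|w|\le L$, the value of $F_U(w)$ is $F_U(w/A)P(w[A])$.
- **(G2)** For $B\subseteq A\subseteq U$ and $\rho\le r$, the value of $M(u,f)$ is $F_U(\square^\rho)p(u,f)$. The value of $M_y(u,f)$ is $F_U(\square^\rho y)p(u,f)$ if $y\notin A$, and $F_U(\square^{\rho+1})p_y(u,f)$ if $y\in A\setminus B$.
- **(G3)** For $S\subseteq B=A$, the value of $G_u(x,y)$ is $\alpha$ times the probability that $X_1X_2\cdots$ begins with $uy$ and the last $|x|$ earlier letters from $S$ spell $x$.
- **(G4)** For $S=A\subset B$, $u\in(B\setminus A)^r$ and $y\in A$, the value of $G_u(x,y)$ is $F_B(u\square)P(xy)$.
- **(G5)** For $B\subseteq A$ and $w\in B^{r+1}$, the value of $F_B(w)$ is $\alpha$ times the probability that $X_0\in B$ and the last $r+1$ letters from $B$ up to time $0$ spell $w$.

Condition on $z/A$, which is independent of $X$. Statement (G1) is trivial if $w$ has no letter of $A$. In every other case, attach each counted occurrence to an *anchor* in $X$. The anchor is the first letter from $A$ in (G1), the last letter of $u$ in (G2), the first letter of $y$ in (G3) and (G4), and the last letter of $w$ in (G5).

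Each count $Z$ is then a sum of indicators over a set of anchor positions determined by $z/A$. An indicator vanishes unless its anchor lies in a fixed set, namely $A$, $B$ or $S$. It depends only on a stretch of $X$ that extends at most $2L$ letters from that set to either side of the anchor.

It follows that changing one letter of $X$ changes $Z$ by at most $8L$. Replacing the cyclic reading by the two-sided process also changes $Z$ by at most $8L$. After this replacement, stationarity shows that the expectation is $T$ times the indicated value.

We use McDiarmid's inequality for Markov chains [10]. Let $Z$ be a function of $k$ consecutive states of a chain with mixing time at most $\tau$, and suppose that changing one state changes $Z$ by at most $c$. Then
$$\Pr(|Z-\mathbb EZ|\ge t)\le2\exp\bigl(-2t^2/(9\tau kc^2)\bigr).$$
Apply this to the chain of $r$ consecutive letters, with $k=T_A\le T$, $c=8L$ and $t=\epsilon^2T/2$. There are at most $4^nn^{O(L)}$ statistics. For sufficiently large $K$ we have $8L\le t$, and a union bound gives $\Pr(\mathcal G)\ge1-\delta$.

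On $\mathcal G$, (G1) with $U=A$ gives $|Q_A(w)-P(w)|\le\epsilon^2/\xi$. Together with (G1) for $U=S\cup A$, this proves (5) for $B=A$. By the Markov property, the values in (G3) form a matrix of rank at most one for each $u$. If two $2\times2$ matrices with entries in $[0,1]$ differ entrywise by at most $d$, their determinants differ by at most $4d$. This proves (6). ∎

## Appendix B: Proof of Lemma 2

Let $A$ be a source of least order $\rho\ge1$.

**Step 1: Creating runs.** Follow the branch of the deletion phase that appends $y$ exactly when $y\in A$. No letter of $A$ is deleted on this branch.

By (1), $T_A\ge|A|\xi T$, so the first appended letter occurs at least $\xi T$ times. Each later append retains at least a fraction $1/n$ of the occurrences of $u$. Deleting a letter outside $A$ destroys no occurrence of $u$. The branch therefore records a set $U\supseteq A$ with
$$F_U(\square^\rho)\ge F_U(\square^{\rho+1})\ge F_U(\square^{r+1})\ge\xi^{r+1}. \tag{8}$$
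Consider the growth phase with this $U$, this $\rho$, and the seed formed by the letters $a,a',b,b'$ and the letters of $m$ in (2).

**Step 2: No foreign letter is added.** Suppose that $B\subseteq A$ and $y\notin A$. By (G2), both $M$ and $M_y$ are within $\epsilon^2$ of multiples of $p$. The left side of (4) is thus at most $\xi^{-\kappa}\epsilon^2\le\epsilon$.

**Step 3: Growth does not stop early.** Suppose that $B\subsetneq A$ contains the seed. Put
$$\beta=P(B^\rho),\qquad c_y=P(B^\rho y)/\beta,\qquad \Delta=\max_{y\in A\setminus B}\ \max_{u,f}|p_y(u,f)-c_yp(u,f)|.$$
By (2), $\beta\ge\xi$. We claim that $\Delta$ is large.

By (7), with probability at least $\beta\xi/2$ the last $\rho$ letters at time $0$ lie in $B$ and $X_{t_0}\notin B$. On this event, the first letter outside $B$ after time $0$ is preceded by $\rho$ letters of $B$. A union bound over its position gives $t_0\beta\sum_yc_y\ge\beta\xi/2$. Hence $c_{y^*}$ is large for some $y^*\in A\setminus B$.

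Write $\det$ for the minor with rows $am,a'm$ and columns $b,b'$. The word $my^*$ has length $\rho$, so the law of the future after it does not depend on the preceding letter. Thus $\det p_{y^*}=0$, which gives
$$c_{y^*}^2|\det p|\le4\Delta.$$
On the other hand,
$$P(uf)=p(u,f)-\sum_{y\in A\setminus B}p_y(u,f).$$
This is within $n\Delta$ of $(1-\sum_yc_y)p(u,f)$, and $0\le\sum_yc_y\le1$. By (2),
$$\xi\le|\det p|+4n\Delta\le4\Delta\,(c_{y^*}^{-2}+n),$$
which proves the claim.

By (G2), the largest left side of (4) over $y\in A\setminus B$ differs negligibly from $F_U(\square^\rho)F_U(\square^{\rho+1})\beta\Delta$. This quantity is large by (8), so a letter is added. Steps 2 and 3 show that the growth phase returns $A$. ∎

## Appendix C: Proof of Lemma 3

Define
$$\ell=(r+3)(r+1),\quad R=(r+2)(2\ell r+1),\quad N=\ell(2\ell R+1),\quad L=2\ell NR+1.$$
Suppose that $B$ crosses $A$ and passes against both $A$ and itself. The sets
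$$C=A\cap B,\qquad D=B\setminus A,\qquad E=A\setminus B$$
are nonempty. Write $F=F_{A\cup B}$, $P=P_A$ and $Q=Q_B$. We will contradict (2).

By (G1) and (5), words of length at most $L$ satisfy
$$F(w)\approx F(w/A)P(w[A])\approx F(w/B)Q(w[B]). \tag{9}$$
By (1) and (G1), every letter occurs at least $\xi T/2$ times. For $S=B$ we have $G_u(x,y)=F_B(xuy)$. In (6), take the second row to be the empty word, and sum over all one-letter choices of the second column. This gives
$$Q(xuy)Q(u)\approx Q(xu)Q(uy)\qquad(|u|=r,\ |xuy|\le L). \tag{10}$$
The same identity holds exactly for $P$.

Call a word *$F$-large*, *$P$-large* or *$Q$-large* if the corresponding value is large. We use four rules for words of length at most $L$. The number of applications is bounded in terms of $r$.

**(R1) Extension.** Single letters are large, and subwords of large words are large. A large word can be extended on either side to a large word, since the best extension by one letter loses a factor of at most $n$.

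**(R2) Refilling.** If $w$ is $F$-large, then $w[A]$ is $P$-large and $w[B]$ is $Q$-large. Writing any $P$-large word of the right length into the $A$-slots of $w$ gives an $F$-large word. So does writing a $Q$-large word into its $B$-slots. These statements follow from (9).

**(R3) Gluing.** For $P$ and for $Q$, a word of length at least $r+1$ is large if all its subwords of length $r+1$ are large. This follows from (10) by adding one letter at a time. In particular, cut a large word into pieces of length at least $r$, and replace each piece by a large word with the same first $r$ and last $r$ letters. The result is large.

**(R4) Aperiodicity.** For $1\le k<L$, some $P$-large word of length $k+1$ begins in $C$ and ends in $E$. The same holds with $C$ and $E$ exchanged. Indeed, (7) and a union bound give
$$\xi^2/2\le\Pr(X_0\in C,X_{kt_0}\in E)\le t_0\Pr(X_0\in C,X_k\in E).$$

**Step 1: Some $F$-large word of length at most $L$ has at least $\ell$ letters from $D$.**

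By (R1), there is an $F$-large word of length $L$ whose central letter lies in $D$. We may assume that it has fewer than $\ell$ letters from $D$.

Let $k\le NR$. Among the first $\ell$ consecutive pieces of length $k$ on each side of the center, one contains no letter of $D$. So there is an $F$-large word $\sigma_k$, of length at most $2\ell k+1$, that contains a letter of $D$ and whose first $k$ and last $k$ letters lie in $A$. By (R1) and (R2), it follows that
$$\text{every }P\text{-large word of length at most }NR\text{ is }F\text{-large}. \tag{11}$$
Let $j_k$ be the number of $A$-slots of $\sigma_k$. Then $2k\le j_k\le2\ell k$.

Call a word *rich* if each of its subwords of length $R$ has at least $r$ letters from $C$. We first construct rich $P$-large words.

Let $x\in E^{j_r}$ be $P$-large, and write it into the $A$-slots of $\sigma_r$. The $B$-slots of the result are exactly the positions of its letters from $D$. Refill them with a $Q$-large word that begins in $C$, and then delete the letters outside $A$. We obtain a $P$-large word $x'$ of length at most $2\ell r+1$. It contains a letter of $C$ and has the same first and last $r$ letters as $x$.

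Now cut a $P$-large word into pieces of length $j_r$, and replace each piece $x\in E^{j_r}$ by $x'$. The result is $P$-large by (R3). Each piece contains a letter of $C$ and has length at most $2\ell r+1$, so the result is rich. Thus rich $P$-large words exist with any length up to $NR$.

Next, take a rich $P$-large word $y$ of length $\ell j_R$, and cut it into $\ell$ pieces of length $j_R$. By (11) and (R2), $y[C]$ is $Q$-large. Write a piece $x$ into the $A$-slots of $\sigma_R$, and delete the letters outside $B$. This gives a $Q$-large word that contains a letter of $D$. By richness, it has the same first and last $r$ letters as $x[C]$. By (R3), the concatenation of these $\ell$ words is $Q$-large. It has length at most $N$ and at least $\ell$ letters from $D$.

Finally, a rich $P$-large word of length $NR$ is $F$-large by (11), and it has at least $N$ slots of $B$. Refill them with a $Q$-large extension of this concatenation.

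**Step 2: Some word $v\in D^\ell$ is $F$-large.**

By Step 1 and (R1), there is an $F$-large word $w$ that has exactly $\ell$ letters from $D$ and ends in $D$. Suppose that it has $k\ge1$ slots of $A$. By (R4), choose a $P$-large word $x_0\cdots x_k$ with $x_0\in C$ and $x_k\in E$. Let $j$ be the number of letters from $C$ in $x_1\cdots x_k$.

Writing $x_1\cdots x_k$ into the $A$-slots of $w$ and deleting the letters outside $B$ gives a $Q$-large word $y$. It has length $\ell+j$ and has $\ell$ letters from $D$.

Writing $x_0\cdots x_{k-1}$ instead gives an $F$-large word with $\ell+j+1$ slots of $B$, the last of which is its final position. Refill these slots with $y$ extended by one letter on the right, and remove the final position. The result is an $F$-large word with $\ell$ letters from $D$ that is shorter than $w$.

Trim this word so that it ends in $D$, and repeat. After at most $L$ repetitions no slot of $A$ remains.

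**Step 3: Letters of $C$ can be inserted into $v$.**

Take an $F$-large word of length $2r+1$ whose center lies in $E$. Refill its $B$-slots with a subword of $v$, which is $Q$-large by (R1) and (R2).

Suppose that an $A$-slot other than the center remains. By (R4) and (R1), we can refill the $A$-slots so that the center receives a letter of $E$ and a neighboring $A$-slot receives a letter of $C$. Refilling the $B$-slots from $v$ again then reduces the number of $A$-slots. After at most $2r$ rounds we have an $F$-large word in $D^rED^r$.

Let $v'v''$ be any subword of $v$ with $|v'|=|v''|=r$, and let $c\in C$. Refill the $B$-slots with $v'v''$, and then the single $A$-slot with $c$. By (R2), $v'cv''$ is $Q$-large.

Now take any prefix of $v$ and insert letters of $C$, with at least $r$ letters of $v$ before, between and after them. Suppose that the total length is at most $\ell$. By (R3), the resulting word is $Q$-large. It is also $F$-large, because it can be written into the $B$-slots of a subword of $v$.

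**Step 4: The minors in (2) are negligible.**

Let $\rho$ be the least order of $A$, let $m$ be as in (2), and fix $c\in C$. For $a,b\in A$, define two words of length $(\rho+3)(r+1)-1\le\ell$.

- In $w_{ab}$, the positions $r+1,\,2(r+1),\dots,(\rho+2)(r+1)$ hold the letters of $acmb$. The other positions spell a prefix of $v$.
- In $w'_{ab}$, the letters of $a$, $m$ and $b$ keep their positions. All other positions, including $2(r+1)$, spell a prefix of $v$.

Since $c\in B$, we have $w_{ab}/B=w'_{ab}/B$. The numbers $\lambda=F(w_{ab}/A)$ and $\lambda'=F(w'_{ab}/A)$ do not depend on $a$ or $b$. By (9),
$$\lambda'P(amb)\,Q(w_{ab}[B])\approx\lambda P(acmb)\,Q(w'_{ab}[B]). \tag{12}$$

By Step 3, both values of $Q$ in (12) are large. The number $\lambda'$ is large as well, because filling all slots of $w'_{ab}/A$ with $c$ gives a word covered by Step 3.

In both words, the $r$ letters after $a$ form a fixed word $u\in D^r$. The part before $u$ depends only on $a$, and the part after $u$ depends only on $b$. By (10),
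$$Q(w_{ab}[B])\approx g(a)h(b),\qquad Q(w'_{ab}[B])\approx g'(a)h'(b),$$
where all four factors are large and at most one. Since $|cm|=\rho$, the value $P(acmb)$ is also the product of a function of $a$ and a function of $b$.

Dividing (12) by $\lambda'g(a)h(b)$ shows that the matrix $(P(amb))_{a,b}$ differs negligibly from a matrix of rank at most one. All its $2\times2$ minors are therefore negligible. This contradicts (2). ∎

## Appendix D: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Let $B\supseteq A\cup A'$, with the sources named as in the definition of separation. In $z[B]$, at least $\xi T$ letters of $A$ are immediately preceded by a word in $(B\setminus A)^r$. So some such word $u$ has $F_B(u\square)\ge\xi^{r+1}$. Take $S=A$. By (G4) and (2), the minor of $G_u$ with rows $am,a'm$ and columns $b,b'$ has absolute value at least $\xi^{2r+3}-4\epsilon^2>\epsilon$. Thus (6) fails. ∎

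*Proof of Lemma 5.* Let $\varphi(x)=-x\log x$. Then
$$\hat H(v)/T=\sum_{|w|=r+1}\varphi(N_v(w)/T)-\sum_{|u|=r}\varphi(N_v(u)/T).$$
On $[0,1]$ we have $|\varphi(x)-\varphi(x')|\le\sqrt{|x-x'|}$. Replacing frequencies by their values in $\mathcal G$ therefore changes each entropy below by a negligible amount.

Let $\bar X_i$ be the block of $\mathcal P$ containing $X_i$. By (G1), the empirical law of a window of $z/\Pi'$ is approximated as follows: draw a window of $z/\Pi''$, and fill its $A$-slots from an independent copy of $\bar X$.

Let $\omega_j$ be the fraction of times at which $A$ is scheduled and exactly $j$ of the previous $r$ turns belong to $A$. Then $\sum_j\omega_j=\alpha$. The chain rule, applied to windows of lengths $r+1$ and $r$, gives
$$\frac{\hat H(z/\Pi')-\hat H(z/\Pi'')}{T}\approx\sum_{j=0}^r\omega_j\,H(\bar X_0\mid\bar X_{-j},\dots,\bar X_{-1}).$$

For $B\subseteq A$, condition on $X_0\in B$, and let $h_B$ be the entropy of $X_0$ given the last $r$ earlier letters from $B$. By (G5), $\hat H(z[B])/T\approx\alpha P(B)h_B$. The approximation in the lemma thus holds with
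$$g_A(\mathcal P)=\sum_j\omega_jH(\bar X_0\mid\bar X_{-j},\dots,\bar X_{-1})+\alpha\sum_{B\in\mathcal P}P(B)h_B-\alpha h_A.$$
This number does not depend on the rest of $\Pi'$.

Conditioning on the whole past of $X$ can only reduce the entropies in the first two sums. By the chain rule, these sums then total $\alpha H(X_0\mid X_{-1},X_{-2},\dots)=\alpha h_A$. Hence $g_A(\mathcal P)\ge0$. For a memoryless source the conditioning changes nothing, so $g_A(\mathcal P)=0$. ∎

## Appendix E: Combining the Lemmas

*Running time.* There are $n^{O(r)}$ search nodes and candidates. Each growth phase has at most $n$ rounds. Each screening test involves $n^{O(L)}$ statistics, and each statistic takes $O(LT)$ operations. The merging phase evaluates $J$ at most $2n$ times. The total is at most $Tn^K$ for a suitable $K=K(r)$.

*Part (a).* By Lemmas 1 and 2, every source with memory is a candidate and is kept. By Lemma 3, no kept set crosses it, so it belongs to $\mathcal N$. No two members of $\mathcal N$ cross, and such a family of nonempty sets has at most $2n-1$ members.

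*Part (b).* When the merging phase visits a source with memory, Lemma 5 shows that merging increases $J$ by at most a negligible amount. The merge is therefore made.

For the current partition $\Pi'$, let $\Pi^+$ be obtained by also merging each source with memory that has not yet been visited. Each such source is a union of blocks of $\Pi'$. By Lemma 5,
$$J(\Pi')-J(\Pi^+)\approx\sum_Ag_A(\Pi'|_A), \tag{13}$$
where the sum is over these unvisited sources. Initially, $\Pi^+$ is $\Pi$ with its memoryless sources split into singletons. Thus $J(\Pi^+)\approx J(\Pi)$ at the start.

Visiting a set contained in a source with memory leaves $\Pi^+$ unchanged. Any other visited set is disjoint from all unvisited sources with memory, by part (a) and the order of the visits. Merging it leaves the right side of (13) unchanged, so $J(\Pi^+)$ increases by at most $\xi/(2n)$ plus a negligible amount.

Fewer than $n$ merges change the partition, and at the end $\Pi^+=\hat\Pi$. Hence $J(\hat\Pi)\le J(\Pi)+\xi$.

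*Part (c).* By part (a), every member of $\mathcal N$ is contained in one source or is a union of several. Lemma 4 excludes the second case. Every source is merged when it is visited, so $\hat\Pi=\Pi$. This completes the proof of Theorem 1. ∎

*Proof of Corollary 1.* Condition on the schedule and take $\delta=T^{-2}$. Almost surely, the hypotheses of Theorem 1 hold for all large $T$. By the Borel–Cantelli lemma, so do its conclusions.

The interleaved process is stationary and ergodic [2, Sec. II-B]. For each $\Pi'$, the cost $J(\Pi')$ therefore converges almost surely to the expected log-loss of the factorized predictor formed from the stationary conditional probabilities. This limit is the entropy rate plus an expected Kullback–Leibler divergence, which vanishes exactly when $\Pi'$ is compatible. There are finitely many partitions, and $\Pi$ is compatible. Since $\xi\to0$, part (b) implies that $\hat\Pi$ is eventually compatible.

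If two sources are not in mutual domination, then with positive limiting frequency one of them takes at least $r$ turns between turns of the other. They are thus separated for all large $T$, and part (c) applies. ∎

*Proof of Corollary 2.* Let $r$ bound the orders in both representations, and fix a sufficiently small $\xi$. For a given representation, condition (1) and the event $\mathcal G$ are determined by $z$, and their probability tends to one. They therefore hold for both representations on some stream. On that stream, every source of the second representation passes against every nonempty set, by Lemma 1. By Lemma 3, it crosses no source with memory in the first. ∎
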